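\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Sc}{\mathcal{S}}

\title{A short proof of global stability for swarm density control\\ with leader-follower plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A swarm whose members switch between leading and following can be steered to a prescribed density by a feedback law due to Maffettone, Boldini, di Bernardo, and Porfiri. They proved global stability of the closed loop when the gradient of the target is small compared with the diffusion. Here, we give a shorter proof that needs no such condition. Dividing the density of the non-switching followers by its steady-state profile reduces the analysis to one integration by parts and one linear differential inequality. For classical solutions on the circle, with any positive diffusion and any odd, square-integrable interaction kernel, all errors decay exponentially, both in $\mathcal{L}^2$ and uniformly. The $\mathcal{L}^2$ result extends to periodic domains of any dimension when the interaction field of the target is the gradient of a periodic function. As in the original work, realizing the feedback as a velocity field presupposes that the leaders' density stays positive.
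\end{abstract}

\section{Introduction}

In swarm robotics and related fields, a large group of agents must often be arranged in space by actuating only some of them. Continuum models pose this task as a control problem for a few densities, regardless of the number of agents; see \cite{review} for a survey. Leader-follower schemes of this kind were developed in \cite{fixed} for agents with fixed roles. Taking inspiration from animal groups, Maffettone, Boldini, di Bernardo, and Porfiri \cite{source} allowed part of the swarm to change role, and designed a feedback that regulates both the total density and the proportion of leaders.

Their main result, the global stability theorem of \cite[Sec.~3.3]{source}, states that the closed loop on the circle converges to the desired steady state, provided that enough agents can change role and
\begin{equation}\label{eq:small}
\|f\|_2\,\|\bar\rho_x\|_2<2D .
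\end{equation}
Here $f$ is the interaction kernel, $\bar\rho$ the target, and $D$ the diffusion coefficient. Their proof, the only one we know of, differentiates the squared $\mathcal{L}^2$ error of the followers that never switch. Three terms of indefinite sign appear and are estimated separately, one of them at the price of \eqref{eq:small}. The resulting nonlinear differential inequality is handled by a lemma from \cite{fixed} and a comparison principle, and a Laplace transform argument treats the remaining error. The simulations reported in \cite{source} suggest that \eqref{eq:small} is conservative.

Fokker--Planck theory offers a better measure of the error, the $\chi^2$ divergence from equilibrium. Its decay under a Poincar\'e inequality is classical \cite{amtu}, as is the transfer of such inequalities to a bounded weight, which goes back to Holley and Stroock \cite{hs}. The computation closest to ours is that of Erdogdu, Hosseinzadeh, and Zhang \cite[Lemma~1]{ehz}, who, following \cite{vw}, absorb a drift error into the $\chi^2$ dissipation to study Langevin sampling. In control theory, Hosfeld, Jacob, and Schwenninger \cite{hjs} obtained related integral input-to-state estimates for a bilinear Fokker--Planck equation by semigroup methods.

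Here, we apply the $\chi^2$ method to the closed loop of \cite{source}. The model, the feedback, its cascade form, and the steady state all come from that paper. Our contribution is a short stability proof, which also shows that \eqref{eq:small} can be dropped and gives an exponential rate. Like \cite{source}, we consider classical solutions, and we do not assert that the leaders' density stays positive during the transient. The works above are cited for credit only: no result of theirs is invoked in the proofs.

We recall the model in Sec.~\ref{sec:problem} and prove stability on the circle in Sec.~\ref{sec:control}. Sec.~\ref{sec:hd} treats higher dimensions under a gradient assumption on the interactions, and Sec.~\ref{sec:end} offers closing comments.

\section{Problem Statement}\label{sec:problem}

Let $\Sc=[-\pi,\pi]$ with its endpoints identified. All functions of $x$ are periodic, $*$ is the circular convolution, and integrals without limits are over $\Sc$. The densities $\rho^L$ of leaders, $\rho^F$ of plastic followers (who may become leaders), and $\eta$ of non-plastic followers obey
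\begin{subequations}\label{eq:model}
\begin{align}
\rho^L_t+j_x+[\rho^L(f*\rho)]_x&=D\rho^L_{xx}+q,\label{eq:L}\\
\rho^F_t+[\rho^F(f*\rho)]_x&=D\rho^F_{xx}-q,\label{eq:F}\\
\eta_t+[\eta(f*\rho)]_x&=D\eta_{xx},\label{eq:N}
\end{align}
\end{subequations}
where $\rho=\rho^L+\rho^F+\eta$, $D>0$, and $f\in\mathcal{L}^2(\Sc)$ is odd. The inputs are the reacting term $q$ and the flux $j=\rho^Lu$ produced by the leaders' velocity $u$. The masses
\[
\int\rho\dd x=1,\qquad \int\eta\dd x=\Phi\in[0,1]
\]
are conserved, and $p=1-\Phi$ is the plastic fraction of the swarm. (In \cite{source}, $\eta$ and $\Phi$ are written $\eta^F$ and $\Phi^F$.)

The goal is to drive $\rho$ to a target density $\bar\rho$ of unit mass, and the ratio of the masses of $\rho^L$ and $\rho^F$ to a prescribed value. Throughout, solutions are defined for $t\ge0$, and both they and the target are smooth enough for the equations to hold classically.

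\section{Bio-inspired Control}\label{sec:control}

\subsection{The feedback and the closed loop}

Put $e=\bar\rho-\rho$ and $\rho^*=\rho^L-\rho^F$. For gains $K,K_{FL},K_{LF}>0$, the feedback of \cite{source} is
\begin{subequations}\label{eq:feedback}
\begin{align}
j&=-KE-\rho(f*\rho)+D\rho_x,\label{eq:j}\\
q&=\tfrac12\big(j_x+[\rho^*(f*\rho)]_x-D\rho^*_{xx}\big)+K_{FL}\rho^F-K_{LF}\rho^L,\label{eq:q}
\end{align}
\end{subequations}
where $E$ is a spatial primitive of $e$, periodic because $e$ has zero mean. We call \eqref{eq:model}--\eqref{eq:feedback} the \emph{closed loop}. It involves $u$ only through $j$, and $u=j/\rho^L$ is recovered wherever $\rho^L>0$.

Adding the three equations \eqref{eq:model} gives $\rho_t=Ke$. Subtracting \eqref{eq:F} from \eqref{eq:L} gives $\rho^*_t=2K_{FL}\rho^F-2K_{LF}\rho^L$. Since
\begin{equation}\label{eq:back}
\rho^L=\tfrac12(\rho-\eta+\rho^*),\qquad \rho^F=\tfrac12(\rho-\eta-\rho^*),
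\end{equation}
the closed loop is equivalent to \eqref{eq:N} together with
\begin{equation}\label{eq:cascade}
e_t=-Ke,\qquad \rho^*_t=-a\rho^*+b(\rho-\eta),
\end{equation}
where $a=K_{FL}+K_{LF}$ and $b=K_{FL}-K_{LF}$.

\subsection{The steady state}

As $f$ is odd, $f*\bar\rho$ has zero mean, so its primitives are periodic. Exponentiating one of them and normalizing, we obtain a periodic function $h>0$ with
\begin{equation}\label{eq:h}
Dh_x=h\,(f*\bar\rho),\qquad \int h\dd x=1 .
\end{equation}
We use $h$ to change the unknown, setting
\[
z=\eta/h,\qquad w=f*e .
\]
By \eqref{eq:h}, $D\eta_x-\eta(f*\bar\rho)=Dhz_x$. Since $f*\rho=f*\bar\rho-w$, equation \eqref{eq:N} becomes
\begin{equation}\label{eq:z}
hz_t=\big[h\,(Dz_x+zw)\big]_x .
\end{equation}
The field $f*\bar\rho$ has been absorbed into the weight. The only drift left is $w$, which vanishes with $e$.

Equation \eqref{eq:z} also gives a quick derivation of the steady state and of the feasibility condition of \cite[Sec.~3.2]{source}.

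\begin{prop}[Steady state]\label{prop:ss}
For given $\Phi$, the closed loop has exactly one steady state, namely
\begin{equation}\label{eq:ss}
\bar\eta=\Phi h,\qquad
\bar\rho^L=\frac{K_{FL}}{a}(\bar\rho-\Phi h),\qquad
\bar\rho^F=\frac{K_{LF}}{a}(\bar\rho-\Phi h).
\end{equation}
The densities $\bar\rho^L$ and $\bar\rho^F$ are positive everywhere if and only if $p>\hat p:=1-\min(\bar\rho/h)$.
\end{prop}

\begin{proof}
At a steady state $e=0$ by \eqref{eq:cascade}, so $w=0$ and $(hz_x)_x=0$. Multiplying by $z$ and integrating gives $\int hz_x^2\dd x=0$. Thus $z$ is constant, and it equals $\Phi$ by the mass constraint. Then \eqref{eq:cascade} gives $\rho^*=\bar\rho^*:=(b/a)(\bar\rho-\bar\eta)$, and \eqref{eq:back} gives \eqref{eq:ss}. Conversely, these functions solve \eqref{eq:cascade} and \eqref{eq:z}. Positivity amounts to $\Phi<\min(\bar\rho/h)$.
\end{proof}

\subsection{Stability analysis}

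Besides $e$, the errors are $e^\eta=\bar\eta-\eta$ and $e^*=\bar\rho^*-\rho^*$.

\begin{thm}[Global stability]\label{thm:main}
Let $f\in\mathcal{L}^2(\Sc)$ be odd and $D,K,K_{FL},K_{LF}>0$. Put $\lambda=D\min h/\max h$ and fix $0<\sigma<\min\{K,a,\lambda/2\}$. Every classical solution of the closed loop satisfies
\begin{equation}\label{eq:main}
\|e(t)\|_2+\|e^\eta(t)\|_2+\|e^*(t)\|_2\le C\exp(-\sigma t),\qquad t\ge0,
\end{equation}
where $C$ depends on the solution only through the $\mathcal{L}^2$ norms of the three initial errors, and tends to zero with them.
\end{thm}

\begin{proof}
By \eqref{eq:cascade}, $e(t)=\exp(-Kt)e(0)$. The Cauchy--Schwarz inequality then gives $w^2/D\le\gamma\exp(-2Kt)$, with $\gamma=\|f\|_2^2\|e(0)\|_2^2/D$.

For $e^\eta$, consider the variance of $z$ under the probability density $h$,
\[
V=\int\frac{(e^\eta)^2}{h}\dd x=\int h(z-\Phi)^2\dd x=\int hz^2\dd x-\Phi^2 .
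\]
A variance is the least mean square distance to a constant. Taking as this constant the unweighted mean $m$ of $z$, and using Wirtinger's inequality $\|z-m\|_2\le\|z_x\|_2$ (immediate from Fourier series), we get
\begin{equation}\label{eq:poincare}
\lambda V\le\lambda\,(\max h)\,\|z-m\|_2^2\le D\int hz_x^2\dd x .
\end{equation}
Now multiply \eqref{eq:z} by $2(z-\Phi)$ and integrate by parts. Since $-2z_xzw\le Dz_x^2+z^2w^2/D$ and $\Phi\le1$,
\begin{equation}\label{eq:key}
\begin{aligned}
V_t=-2\int hz_x(Dz_x+zw)\dd x
&\le-D\int hz_x^2\dd x+\frac1D\int hz^2w^2\dd x\\
&\le-\lambda V+\gamma\exp(-2Kt)\,(V+1).
\end{aligned}
\end{equation}
As $0<2\sigma<\lambda$, the function $W=1+\exp(2\sigma t)V$ therefore satisfies $(\log W)_t\le\gamma\exp(-2(K-\sigma)t)$. Integrating in time,
\[
V(t)\le\Big[(1+V(0))\exp\Big(\frac{\gamma}{2(K-\sigma)}\Big)-1\Big]\exp(-2\sigma t).
\]
This is the required bound on $e^\eta$, because $V\min h\le\|e^\eta\|_2^2\le V\max h$.

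Finally, \eqref{eq:cascade} gives $e^*_t=-ae^*+b(e-e^\eta)$, that is,
\begin{equation}\label{eq:estar}
e^*(t)=\exp(-at)\,e^*(0)+b\int_0^t\exp(-a(t-s))\,(e-e^\eta)(s)\dd s .
\end{equation}
We have shown that $\|(e-e^\eta)(s)\|_2\le C_1\exp(-\sigma s)$, with $C_1$ of the kind described in the statement. Hence $\|e^*(t)\|_2\le\big(\|e^*(0)\|_2+|b|C_1/(a-\sigma)\big)\exp(-\sigma t)$.
\end{proof}

\begin{rem}
Without the weight $1/h$, the derivative of $V$ contains the term $-\int(e^\eta)^2(f*\bar\rho)_x\dd x$. It has no sign and its coefficient does not decay, and \eqref{eq:small} serves in \cite{source} to dominate it by diffusion. No such term occurs in \eqref{eq:key}. The condition $p>\hat p$ is not used either: its role is to make the limiting densities positive.
\end{rem}

In \cite{source}, convergence ``almost everywhere'' is formalized as convergence in $\mathcal{L}^2$, so Theorem~\ref{thm:main} contains the stability theorem proved there. The literal, pointwise statement is also true, by the usual smoothing property of the heat kernel.

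\begin{cor}[Uniform convergence]\label{cor:unif}
In the setting of Theorem~\ref{thm:main}, the errors $e$, $e^\eta$, and $e^*$ are $O(\exp(-\sigma t))$ uniformly on $\Sc$.
\end{cor}

\begin{proof}
The claim for $e$ is explicit. Subtracting \eqref{eq:N} from its steady version gives $e^\eta_t=De^\eta_{xx}-R_x$, where $R=e^\eta(f*\bar\rho)+\eta w$. By Theorem~\ref{thm:main} and the bound on $w$, $\|R(t)\|_2=O(\exp(-\sigma t))$. Let $G(s)$ be the periodic heat kernel with diffusivity $D$. For $t\ge1$, Duhamel's formula on $[t-1,t]$ and the Cauchy--Schwarz inequality give
\[
\|e^\eta(t)\|_\infty\le\|G(1)\|_2\|e^\eta(t-1)\|_2+\int_0^1\|G_x(s)\|_2\|R(t-s)\|_2\dd s .
\]
Here $\|G_x(s)\|_2^2=\frac1{2\pi}\sum_{k\in\mathbb{Z}}k^2\exp(-2Dk^2s)=O(s^{-3/2})$, so $\|G_x(s)\|_2$ is integrable on $(0,1)$. This proves the claim for $e^\eta$, which is bounded for $t\le1$ by continuity. The claim for $e^*$ follows from \eqref{eq:estar}.
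\end{proof}

By \eqref{eq:back}, $\rho^L$ and $\rho^F$ converge uniformly to the profiles \eqref{eq:ss}. If $p>\hat p$, they are thus positive for all large $t$, and the ratio of their masses tends to $K_{FL}/K_{LF}$. Positivity of $\rho^L$ at \emph{all} times is assumed in \cite[Sec.~3.1]{source} in order to define $u$. The next example shows that it is a separate hypothesis, which $p>\hat p$ and \eqref{eq:small} do not imply.

\begin{exmp}\label{ex}
Take $\bar\rho=1/(2\pi)$, $K_{FL}=K_{LF}$, an integer $n\ge1$, and the positive initial data
\[
2\pi\rho^L=\tfrac1{16},\qquad 2\pi\rho^F=\tfrac7{16}+\tfrac14\cos nx,\qquad 2\pi\eta=\tfrac12-\tfrac14\cos nx .
\]
Then $p=1/2>0=\hat p$ and \eqref{eq:small} holds. Since $\rho\equiv\bar\rho$ and $b=0$, the density $\eta$ solves the heat equation and $\rho^*_t=-a\rho^*$. By \eqref{eq:back},
\[
4\pi\rho^L(0,t)=\tfrac12-\tfrac58\exp(-at)+\tfrac14\exp(-Dn^2t).
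\]
For large $n$, this is negative at the time when $\exp(-at)=9/10$.
\end{exmp}

\section{Higher-Dimensional Extension}\label{sec:hd}

Let $\Omega=[-\pi,\pi]^d$ with periodic boundary conditions, and let $\mathbf{f}\in\mathcal{L}^2(\Omega;\mathbb{R}^d)$ be odd. In \eqref{eq:model} and \eqref{eq:q}, derivatives of fluxes become divergences and second derivatives become Laplacians. The law \eqref{eq:j} is replaced by any periodic flux $\mathbf{j}=\rho^L\mathbf{u}$ with
\[
\nabla\cdot\mathbf{j}=-Ke-\nabla\cdot[\rho(\mathbf{f}*\rho)]+D\nabla^2\rho .
\]
The same sum and difference as before yield \eqref{eq:cascade}. We assume that
\begin{equation}\label{eq:grad}
\mathbf{f}*\bar\rho=\nabla U\quad\text{for some periodic function }U .
\end{equation}

\begin{rem}
The isotropy hypothesis of \cite[Sec.~6.2]{source} implies \eqref{eq:grad}. Indeed, it says that the components of $\mathbf{f}*\bar\rho$ have a common primitive $U$. The increment of $U$ over a period in the $i$th direction has zero gradient, so it is constant. Averaging over $\Omega$ shows that it is $2\pi$ times the mean of $f_i*\bar\rho$, which is zero because $\mathbf{f}$ is odd.
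\end{rem}

\begin{thm}[Global stability in any dimension]\label{thm:hd}
Assume \eqref{eq:grad}, and let $h$ be $\exp(U/D)$ normalized to unit mass. Then Proposition~\ref{prop:ss} and Theorem~\ref{thm:main} hold on $\Omega$, for every $d\ge1$.
\end{thm}

\begin{proof}
We have $D\nabla h=h(\mathbf{f}*\bar\rho)$. With $z=\eta/h$ and $\mathbf{w}=\mathbf{f}*e$, equation \eqref{eq:z} therefore reads $hz_t=\nabla\cdot[h(D\nabla z+z\mathbf{w})]$. The inequalities $|\mathbf{w}|\le\|\mathbf{f}\|_2\|e\|_2$ and $\|z-m\|_2\le\|\nabla z\|_2$ hold on $\Omega$, again by Cauchy--Schwarz and Fourier series. Both proofs now apply word for word, with $\nabla z$ and $\mathbf{w}$ in place of $z_x$ and $w$.
\end{proof}

Theorem~\ref{thm:hd} contains the $\mathcal{L}^2$ stability theorem of \cite[Sec.~6.2]{source}, without its restriction $\sum_i\|f_i\|_2\|\bar\rho_{x_i}\|_2<2D$.

\section{Conclusions}\label{sec:end}

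Global stability of the plastic leader-follower scheme follows from the single estimate \eqref{eq:key}, once the non-plastic followers are measured against their own steady state. On the circle, and in higher dimensions under \eqref{eq:grad}, classical solutions converge exponentially for every positive diffusion coefficient. This accounts for the convergence that was observed numerically in \cite{source} outside the range \eqref{eq:small}.

Two limitations remain. The rate is not claimed to be sharp, and $\lambda$ can be exponentially small in $1/D$. Moreover, Example~\ref{ex} shows that keeping the leaders' density positive at all times requires either a restriction on the initial data or a different feedback.

\end{document}
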